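\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BC}{\mathbb C}
\newcommand{\BP}{\mathbb P}
\newcommand{\ot}{\otimes}
\newcommand{\op}{\oplus}
\newcommand{\ur}{\underline{\mathbf R}}
\newcommand{\cO}{\mathcal O}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\Mn}{M_{\langle n,2,2\rangle}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[The border rank of $n\times 2$ by $2\times 2$ matrix multiplication]{The border rank of $n\times 2$ by $2\times 2$ matrix multiplication for large $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that over $\BC$ the matrix multiplication tensor $\Mn\in\BC^{2n}\ot\BC^4\ot\BC^{2n}$ has border rank exactly $3n$ for every even $n\geq 420$. Thus the lower bound from Strassen's equations is attained, and the value $3n+1$ that had been expected for all $n$ is not correct. Together with a parity obstruction, this determines the border rank for every $n\ge 420$. The algorithms come from configurations of $n$ lines near a quadric surface.
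\end{abstract}
\maketitle

\section{Introduction}

The {\it border rank} $\ur(T)$ of a complex tensor $T$ is the smallest $r$ such that $T$ is a limit of sums of $r$ rank one tensors. Such a limit is a {\it border rank $r$ algorithm} for $T$. This article concerns the tensor $\Mn$ of the product of an $n\times 2$ matrix and a $2\times 2$ matrix.

The subject began with this family, when Bini, Capovani, Lotti and Romani \cite{BCLR} found a border rank $10$ algorithm for $n=3$. Computer searches by Alekseev--Smirnov \cite{AS} and Smirnov \cite{Sm} extended the bound $3n+1$ to $n\leq 7$. Landsberg and Ryder \cite{LR} described several of these algorithms in terms of lines, conics and quadrics on the Segre variety. They recorded the bounds
\begin{equation}\label{old}
3n\leq \ur(\Mn)\leq 3n+\lceil n/7\rceil ,
\end{equation}
where the lower bound comes from Strassen's equations \cite{St}, and they suggested that $3n+1$ should be an upper bound for all $n$. The border rank equals $3n+1$ for $n=1$, for $n=2$ by Landsberg \cite{La}, and for $n=3$ by Conner, Harper and Landsberg \cite{CHL}. The latter authors expected this equality to hold for every $n$ (see \S 1.1 of the arXiv version of \cite{CHL}).

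For large even $n$ the correct value turns out to be the lower bound in \eqref{old}.

\begin{theorem}\label{main}
If $n$ is even and $n\geq 420$, or if $n=390$, then $\ur(\Mn)=3n$.
\end{theorem}

As in \cite{LR}, let $T_{BCLRS,m}$ denote $M_{\langle m,2,2\rangle}$ with one entry of the $m\times 2$ matrix set to zero. Combining Theorem \ref{main} with a short parity argument gives:

\begin{corollary}\label{cor}
For $n\geq 420$,
$$
\ur(\Mn)=\begin{cases}3n& n \text{ even},\\ 3n+1& n\text{ odd}.\end{cases}
$$
For $m\geq 421$, $\ur(T_{BCLRS,m})=3m-1$.
\end{corollary}

Here is the geometry behind Theorem \ref{main}. View $\Mn$ as a block diagonal matrix of linear forms, consisting of $n$ copies of a generic $2\times 2$ matrix. The entries of a column of this matrix span a line in one ruling of a quadric surface $Q\subset \BP^3$, and the entries of a row span a line in the other ruling. At the cost of three rank one tensors, any line in $\BP^3$ yields both a column and a row. This is exactly the rate needed to reach $3n$, but no line belongs to both rulings, so one of the two is always of the wrong kind. We use lines close to both rulings, arranged to meet each other on quadrics close to $Q$. The intersection points couple the columns to one another, and likewise the rows. The coupling allows those of the wrong kind to be converted by further degenerations, at no cost. No computer calculation is involved.

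In \S\ref{modules} we set up the language of Kronecker modules, and \S\ref{lower} treats the lower bounds. In \S\ref{lines} we attach border rank algorithms to configurations of lines, and in \S\ref{config} we define the configuration to be used. Its columns and rows are analyzed in \S\ref{secK} and \S\ref{secKp} respectively. The proofs are completed in \S\ref{final}.

\subsection*{Notation}
All vector spaces are complex. Throughout, $A=\BC^4$ has coordinates $w,x,y,z$, and an element of $A^*$ is written $a=a_1w+a_2x+a_3y+a_4z$. For a line $L\subset \BP A$, the space of linear forms vanishing on $L$ is $L^\perp\subset A^*$. Put $q=wz-xy$ and $Q=\{q=0\}\subset \BP A$. One ruling of $Q$ consists of the lines
$$
L_s=\{y=sw,\ z=sx\}\quad (s\in \BC),\qquad L_\infty=\{w=x=0\},
$$
and the other contains the lines $L'_\xi=\{x=\xi w,\ z=\xi y\}$, $\xi\in\BC$. The space of polynomials of degree at most one in a variable $\tau$ is denoted $\Pi$.

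\section{Matrix multiplication and Kronecker modules}\label{modules}

A (Kronecker) {\it module} $K$ is a pair of finite dimensional spaces $K_0,K_1$ with a bilinear map $A^*\times K_0\to K_1$, $(a,e)\mapsto ae$. Equivalently, it is a tensor in $A\ot K_0^*\ot K_1$. Submodules, quotients and homomorphisms are defined as for graded modules. The summands of a direct sum of modules {\it share the factor $A$}, and $K^r$ denotes the sum of $r$ copies of $K$. The transpose $K^\tp$ is the module $A^*\times K_1^*\to K_0^*$. For $\phi\in GL(A)$, the module $\phi K$ is obtained by applying $\phi$ to the factor $A$, so $a$ acts on $\phi K$ as $a\circ\phi$ acts on $K$.

We use three basic modules.
\begin{itemize}
\item The module $X$ has $X_0=X_1=\BC^2$, and $a$ acts by $\left(\begin{smallmatrix}a_1&a_3\\ a_2&a_4\end{smallmatrix}\right)$. As a tensor, $X^n$ is $\Mn$.
\item The free module $E$ has $E_0=\BC$, $E_1=A^*$ and $a\cdot 1=a$.
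\item For a line $L\subset\BP A$, the module $\cO_L$ is the quotient $(\BC,A^*/L^\perp)$ of $E$.
\end{itemize}
The linear map
$$
\iota(w,x,y,z)=(y,z,-w,-x)
$$
multiplies $\left(\begin{smallmatrix}w&y\\ x&z\end{smallmatrix}\right)$ on the right by an invertible matrix. Hence $\iota X\cong X$ and $\iota X^\tp\cong X^\tp$. Also $\iota^2=-1$, $\iota L_\infty=L_0$ and $\iota L'_\xi=L'_\xi$.

Write $K\succeq N$ if $N$ is a limit of modules obtained from $K$ by composing with linear maps $N_0\to K_0$ and $K_1\to N_1$. This relation is transitive and implies $\ur(K)\geq\ur(N)$. It is compatible with direct sums, transposes and the action of $GL(A)$. The first two parts of the next lemma are standard.

\begin{lemma}\label{deg}\
\begin{enumerate}
\item If $N\subset K$ is a submodule, then $K\succeq N\op K/N$.
\item If there is a homomorphism $K\to N$ that is surjective in degree $0$, then $K\succeq N$.
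\item We have $\cO_{L_0}\op\cO_{L_\infty}\succeq X$, $\;E^2\succeq X^\tp$, and $\cO_{L'_\xi}\op\cO_{L'_{\xi'}}\succeq X^\tp$ for $\xi\neq\xi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the matrices of $K$ are block triangular in suitable bases, and rescaling the bases makes the off-diagonal block tend to zero. For (2), compose with a section of $K_0\to N_0$ and with the map $K_1\to N_1$. The vectors $(1,0)$ and $(0,1)$ of $X_0$ have annihilators $L_0^\perp$ and $L_\infty^\perp$, and the vector $(1,\xi)$ of $X^\tp_0$ has annihilator $(L'_\xi)^\perp$. So (3) follows from (2).
\end{proof}

\begin{lemma}\label{three}
Let $D$ be an endomorphism of a space $U$ of dimension $3r$. Let $\Lambda\subset U$ have dimension $r$, and suppose $U=\Lambda\op D\Lambda\op D^2\Lambda$. Make $(U,\Pi\ot U)$ a module by
$$
ae=(a_1+a_2\tau)\ot e+(a_3+a_4\tau)\ot De .
$$
Then $A^*\Lambda=\Pi\ot(\Lambda\op D\Lambda)$, so $\Lambda$ generates a submodule isomorphic to $E^r$, and the quotient is isomorphic to $X^r$. If $a_2$ and $a_3$ are exchanged in the formula, the same holds with $X^\tp$ in place of $X$.
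\end{lemma}

\begin{proof}
The description of $A^*\Lambda$ is immediate. Write $\bar e$ for the class of $e$ in $\bar U=U/(\Lambda\op D\Lambda)$. The map $e\mapsto (\bar e,\overline{De})$ has kernel $\Lambda$, so it identifies $U/\Lambda$ with $\bar U\op\bar U$. On the quotient, $a$ sends $(e',e'')$ to $1\ot(a_1e'+a_3e'')+\tau\ot(a_2e'+a_4e'')\in\Pi\ot\bar U$.
\end{proof}

\section{Lower bounds for $\Mn$}\label{lower}

The bound $3n$ is known \cite{St,LO,LR}. We recall its proof, since the same determinant also shows why Theorem \ref{main} is restricted to even $n$.

\begin{proposition}\label{low}
For all $n$, $\ur(\Mn)\geq 3n$. Equality is possible only if $n$ is even.
\end{proposition}

\begin{proof}
Let $T$ be a module with $T_0=T_1=\BC^{2n}$. For $p\in\BC^3$ let $S_1,S_2,S_3$ be the matrices by which $x-p_1w$, $y-p_2w$, $z-p_3w$ act. Form Strassen's matrix, written as a Koszul flattening as in \cite{LO}:
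$$
\Phi=\begin{pmatrix}0&S_3&-S_2\\ -S_3&0&S_1\\ S_2&-S_1&0\end{pmatrix},\qquad \Delta_T(p)=\det\Phi .
$$
When $S_3$ is invertible, $\det\Phi=\pm\det(S_3)^2\det(S_1S_3^{-1}S_2-S_2S_3^{-1}S_1)$. For $T=X$ this equals $\pm(p_3-p_1p_2)$. Hence
$$
\Delta_{X^n}=\pm(p_3-p_1p_2)^n .
$$

Suppose $T=\sum_{\nu=1}^r u_\nu\ot b_\nu\ot c_\nu$ with $0\ne u_\nu\in A$. Put
$$
\bar u_\nu=(x(u_\nu),y(u_\nu),z(u_\nu))-w(u_\nu)p\in\BC^3,
$$
and let $\mathbf b,\mathbf c$ be the $r\times 2n$ matrices with rows $b_\nu,c_\nu$. Then $\Phi=(1\ot\mathbf c)^\tp J(1\ot\mathbf b)$, where $J$ is the direct sum of the bilinear forms $\det(\bar u_\nu,\cdot,\cdot)$ on the $r$ summands of $\BC^3\ot\BC^r$. Thus $\Phi$ has rank at most $2r$. This is a closed condition on $T$, and the first assertion follows.

Now let $r=3n$. Let $\mathbf u$ be the $9n\times 3n$ matrix whose $\nu$-th column is $\bar u_\nu$, placed in the $\nu$-th summand. Put $P_b(p)=\det(\mathbf u\mid 1\ot\mathbf b)$, and define $P_c$ similarly. We claim that $\Delta_T=P_bP_c$. For general $p$, change basis in each summand by an element of $SL_3$ so that $\bar u_\nu$ becomes the first basis vector. Each block of $J$ becomes $(0)\op\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Up to a common sign, $P_b$ and $P_c$ become the determinants of the transformed matrices $1\ot\mathbf b$ and $1\ot\mathbf c$ with the first row of each summand deleted. The claim follows.

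If $\mathbf b$ is not injective then $P_b=0$. Otherwise $P_b$ is a constant multiple of the determinant of the map $\BC^{3n}\to\BC^3\ot(\BC^{3n}/\operatorname{im}\mathbf b)$ induced by $\mathbf u$. This map is affine in $p$, and its linear part has image in $p\ot(\BC^{3n}/\operatorname{im}\mathbf b)$, so has rank at most $n$. Therefore $\deg P_b\leq n$, and likewise $\deg P_c\leq n$.

The products of two polynomials of degree at most $n$ form a closed set, being the cone over the image of a projective variety. So if $\ur(X^n)=3n$, then $(p_3-p_1p_2)^n$ is a product of two polynomials of degree $n$. Since $p_3-p_1p_2$ is irreducible, $n$ is even.
\end{proof}

\section{Border rank algorithms from configurations of lines}\label{lines}

A {\it parametrized line} is a map $L(\tau)=L(0)+\tau\dot L$ with $L(0),\dot L\in A$ linearly independent. Let $\Pi_L$ be a copy of $\Pi$, with constant function $1_L$, and write $a|_L=a(L(\tau))\in\Pi_L$. This identifies $\Pi_L$ with $A^*/L^\perp$.

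A {\it configuration} consists of two finite families $\mathcal H,\mathcal V$ of parametrized lines and a set of pairs $(H,V)\in\mathcal H\times\mathcal V$, called {\it nodes}. Each node comes with numbers $\xi_{HV},\eta_{HV}$ and $\lambda_{HV}\neq0$ such that
$$
H(\xi_{HV})=\lambda_{HV}V(\eta_{HV}).
$$
Intersections that are not listed as nodes are ignored.

Given numbers $c_{HV}$ and $c'_{HV}$ at the nodes, we define modules $K(c)$ and $K'(c')$. Both have a basis $e_L$, $L\in\mathcal H\sqcup\mathcal V$, in degree $0$, and both equal $\bigoplus_L\Pi_L$ in degree $1$. With sums running over nodes, the actions are
\begin{align*}
K(c):&& ae_H&=a|_H, & ae_V&=a|_V+\sum_H c_{HV}\,a(\dot H)\,1_H,\\
K'(c'):&& ae_V&=a|_V, & ae_H&=a|_H+\sum_V c'_{HV}\,a(\dot V)\,1_V .
\end{align*}

These modules can be realized by rational functions on the disjoint union of the lines, with $A^*$ acting by multiplication. For $K(c)$, put $\rho(e_H)=1_H$, put $\rho(\varphi)=\varphi$ for $\varphi\in\Pi_H$, and for $\varphi\in\Pi_V$ put
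\begin{equation}\label{rho}
\rho(e_V)=1_V+\sum_H\frac{c_{HV}}{\tau-\xi_{HV}}1_H,\qquad
\rho(\varphi)=\varphi+\sum_H\frac{\lambda_{HV}c_{HV}\varphi(\eta_{HV})}{\tau-\xi_{HV}}1_H .
\end{equation}
Then $\rho(ae)=a\rho(e)$, because $a|_H=\lambda_{HV}a(V(\eta_{HV}))+(\tau-\xi_{HV})a(\dot H)$. Exchanging the two families, and replacing $\lambda_{HV}$ by its inverse, gives a realization $\rho'$ of $K'(c')$.

\begin{proposition}\label{residue}
Consider a configuration of $n$ lines. Suppose each line $L$ carries a cubic polynomial $F_L(\tau)$ with three distinct roots. Suppose that at every node $F_H(\xi_{HV})\ne0$, $F_V(\eta_{HV})\neq 0$ and
\begin{equation}\label{balance}
\frac{\lambda_{HV}c_{HV}}{F_H(\xi_{HV})}+\frac{c'_{HV}}{F_V(\eta_{HV})}=0 .
\end{equation}
Then $\ur\big(K(c)\op K'(c')^\tp\big)\leq 3n$.
\end{proposition}

\begin{proof}
Write $K=K(c)$ and $K'=K'(c')$. Let $Z$ be the set of the $3n$ pairs $(L,\zeta)$ with $F_L(\zeta)=0$. Let $P$ be the module with $P_0=P_1=\BC^Z$ in which $a$ acts as multiplication by the function $(L,\zeta)\mapsto a(L(\zeta))$. As a tensor, $P$ has rank at most $3n$.

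Restricting $\rho$ to $Z$ gives a homomorphism $K\to P$. It is injective: an element of the kernel has zero components on $\mathcal V$, as one sees on the lines $V$, and then also on $\mathcal H$. In the same way $\rho'$ embeds $K'$ in $P$.

Multiplication by $a$ is self-adjoint for the nondegenerate symmetric form
$$
\langle f,g\rangle=\sum_{(L,\zeta)\in Z}\frac{f(L,\zeta)\,g(L,\zeta)}{F_L'(\zeta)} .
$$
For a cubic $F$ with distinct roots $\zeta$, for $\varphi\in\Pi$, and for $F(\xi)\neq 0$, the residue theorem gives
$$
\sum_\zeta\frac{\varphi(\zeta)}{F'(\zeta)}=0,\qquad
\sum_\zeta\frac{\varphi(\zeta)}{(\zeta-\xi)F'(\zeta)}=-\frac{\varphi(\xi)}{F(\xi)} .
$$
By the first identity, $\rho'(e_V)$ is orthogonal to $K_1$, and $\rho'(e_H)$ is orthogonal to $\Pi_{H'}$ for every $H'\in\mathcal H$. For $\varphi\in\Pi_V$, the functions $\rho(\varphi)$ and $\rho'(e_H)$ have disjoint supports unless $(H,V)$ is a node. At a node, the second identity shows that their pairing is $-\varphi(\eta_{HV})$ times the left side of \eqref{balance}. Hence $K_1\perp K'_0$.

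Since $K_1'=A^*K_0'$, self-adjointness gives $K_0\perp K_1'$ as well. In both cases the dimensions add up to $3n$, so $P/K\cong K'^\tp$. Now apply Lemma \ref{deg}(1).
\end{proof}

\begin{remark}
In the terminology of \cite{LR} this is a first order algorithm. Using linear relations among rank one tensors to obtain two tensors at once is the mechanism of \cite{BCLR} and of Sch\"onhage's algorithms \cite{Sch}. The relations used here are an elementary case of residue duality on a nodal curve.
\end{remark}

\section{A configuration of lines near the quadric}\label{config}

Fix integers $k\geq 13$ and $v$ with $12k\leq v\leq k(k-1)$, and put
$$
n=2(3k+v).
$$
The indices $j,j'$ run over $\{1,\dots,k\}$ and are added modulo $k$. The index $i$ runs over $\{1,2,3\}$. Fix a set $I$ of $v$ ordered pairs $(j,j')$, $j\neq j'$, containing all pairs $(j,j+m)$ with $1\leq m\leq 12$. The configuration depends on a small parameter $t\neq0$, which will be sent to $0$ only in \S\ref{final}.

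\subsection*{The quadrics and the family $\mathcal V$}
Choose linear forms $\ell_j=\alpha_jw+\beta_jx$, and write $\ell_j(\tau)=\alpha_j+\beta_j\tau$. The linear map
$$
\phi_j(w,x,y,z)=(w,\ x,\ y-t\beta_j\ell_j,\ z+t\alpha_j\ell_j)
$$
carries $Q$ to the quadric $Q_j=\{q=t\ell_j^2\}$. For $(j,j')\in I$, let $\xi_{jj'}$ be the root of $\ell_j(\tau)-\ell_{j'}(\tau)$ if $j<j'$, and the root of $\ell_j(\tau)+\ell_{j'}(\tau)$ if $j>j'$. Then the line
$$
V_{jj'}(\tau)=\big(1,\ \xi_{jj'},\ \tau,\ \xi_{jj'}\tau+t\ell_j(\xi_{jj'})^2\big)
$$
lies on both $Q_j$ and $Q_{j'}$.

Repeat the construction with a second collection of forms $\tilde\ell_j\in\langle w,x\rangle$ to obtain $\tilde\phi_j$, $\tilde\xi_{jj'}$ and $\tilde V_{jj'}$. The family $\mathcal V$ consists of the $2v$ lines $V_{jj'}$ and $\iota\tilde V_{jj'}$.

We take the $2k$ forms $\ell_j,\tilde\ell_j$ to be general. In particular no two are proportional, the $2v$ numbers $\xi_{jj'},\tilde\xi_{jj'}$ are distinct, and none of these numbers is a root of one of the forms or of one of the polynomials $\tau^2-1,\tau^2-2,\tau^2-3$. One further open condition is imposed in Lemma \ref{basis}.

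\subsection*{The family $\mathcal H$}
Put $W_{ji}=\iota\tilde V_{j,j+9+i}\in\mathcal V$. With the abbreviations $\tilde\xi=\tilde\xi_{j,j+9+i}$ and $\gamma=\tilde\ell_j(\tilde\xi)$,
\begin{equation}\label{W}
W_{ji}(\tau)=(\tau,\ \tilde\xi\tau+t\gamma^2,\ -1,\ -\tilde\xi).
\end{equation}
On this line $q=t\gamma^2$ and $\ell_j=\ell_j(\tilde\xi)\tau+t\beta_j\gamma^2$. So $W_{ji}$ is {\it not contained} in $Q_j$, and it meets $Q_j$ at the parameter value $\eta=(\gamma-t\beta_j\gamma^2)/\ell_j(\tilde\xi)$. Put
\begin{equation}\label{ps}
\pi_{ji}=\tilde\xi+t\gamma^2\eta^{-1},\qquad s_{ji}=t\beta_j\ell_j(\pi_{ji})-\eta^{-1},
\end{equation}
and define a line on $Q_j$ by
$$
H_{ji}(\tau)=\phi_j(1,\ \tau,\ s_{ji},\ s_{ji}\tau).
$$
Then $W_{ji}(\eta)=\eta H_{ji}(\pi_{ji})$. Indeed, both points lie on $Q_j$, and they have the same first three coordinates, with $w\neq0$.

At $t=0$ we have $\pi_{ji}=\tilde\xi$ and $s_{ji}=-\ell_j(\tilde\xi)/\tilde\ell_j(\tilde\xi)$. Since $\ell_j/\tilde\ell_j$ is a M\"obius transformation, the numbers $s_{j1},s_{j2},s_{j3}$ are distinct for small $t$.

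Exchanging the two collections of forms gives lines $\tilde H_{ji}$ meeting $\iota V_{j,j+9+i}$. As $\iota^2=-1$, the line $\iota\tilde H_{ji}$ meets $V_{j,j+9+i}$. The family $\mathcal H$ consists of the $6k$ lines $H_{ji}$ and $\iota\tilde H_{ji}$. Altogether there are $n$ lines.

\subsection*{The nodes and their coefficients}
We specify the nodes on the lines $H_{ji}$ and the polynomials attached to $H_{ji}$ and $V_{jj'}$. The data for $\iota\tilde H_{ji}$ and $\iota\tilde V_{jj'}$ are defined in the same way, with the two collections of forms exchanged.

The {\it inner nodes} are the pairs $(H_{ji},V_{jj'})$ and $(H_{j'i},V_{jj'})$ for $(j,j')\in I$. At each of them $\lambda_{HV}=1$ and $\xi_{HV}=\xi_{jj'}$, and $\eta_{HV}$ is the $y$-coordinate of $H(\xi_{jj'})$. At $t=0$ this coordinate is $s_{ji}$ and $s_{j'i}$ respectively. The {\it outer nodes} are the pairs $(H_{ji},W_{ji})$, where $\xi_{HV}=\pi_{ji}$.

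For $H=H_{ji}$ and $V=V_{jj'}$, put
$$
F_H=(\tau-\pi_{ji})(\tau^2-i),\qquad
F_V=\begin{cases}\prod_{i'=1}^3(\tau-\eta_{H_{j'i'}V})& j'\in\{j+1,\dots,j+9\},\\ 0&\text{otherwise}.\end{cases}
$$
For small $t$, the cubic $F_H$ has distinct roots and does not vanish at any inner node. At the inner nodes set
$$
c_{H_{ji}V_{jj'}}=1,\qquad c_{H_{j'i}V_{jj'}}=-1,\qquad c'_{HV}=-c_{HV}\frac{F_V(\eta_{HV})}{F_H(\xi_{HV})} .
$$
At the outer nodes set $c_{HV}=0$ and $c'_{HV}=1$. From now on $K=K(c)$ and $K'=K'(c')$ denote the resulting modules.

\begin{proposition}\label{cost}
For all small $t\neq0$, $\ur(K\op K'^\tp)\leq 3n$.
\end{proposition}

\begin{proof}
Fix $t$, and choose a cubic $G$ with distinct roots that vanishes at none of the numbers $\eta_{HV}$. Replace each $F_H$ by $F_H+\delta^2$ and each $F_V$ by $F_V+\delta G$. For all small $\delta\neq0$ these are cubics with distinct roots that do not vanish at the nodes.

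Keep $c$ at the inner nodes and $c'$ at the outer nodes, and solve \eqref{balance} for the other coefficients. As $\delta\to0$, the new $c'$ at an inner node tends to the value given above. At an outer node $F_H(\xi_{HV})=0$ and $F_V=0$, so the new $c$ is $-\delta/(\lambda_{HV}G(\eta_{HV}))$, which tends to $0$. Thus $K\op K'^\tp$ is a limit of tensors to which Proposition \ref{residue} applies.
\end{proof}

For fixed $j$, define vectors in $\BC^9$ and a diagonal matrix by
\begin{equation}\label{gD}
g_i=\big(c'_{H_{ji}V_{j,j+m}}\big)_{m=1}^9,\qquad D=\diag(\xi_{j,j+1},\dots,\xi_{j,j+9}).
\end{equation}

\begin{lemma}\label{basis}
For general forms, all small $t$, and every $j$, the nine vectors $g_i,Dg_i,D^2g_i$ form a basis of $\BC^9$. The same holds with the two collections of forms exchanged.
\end{lemma}

\begin{proof}
Fix $j$. The determinant of these vectors is a rational function of $t$ and of the coefficients of the forms. It is enough to find one point with $t=0$ at which it is regular and nonzero. Take $t=0$, $\ell_j=0$, and all the other forms general. The expressions \eqref{ps} are regular there, since they involve $\eta$ only through $\eta^{-1}$.

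At this point $\xi_{j,j+m}$ is the root $\zeta_m$ of $\ell_{j+m}$, and $\zeta_1,\dots,\zeta_9$ are distinct. The cubics $F_i=F_{H_{ji}}$ are pairwise coprime and do not vanish at any $\zeta_m$. Moreover $s_{ji}=0$, while $\kappa_m=s_{j+m,1}s_{j+m,2}s_{j+m,3}$ is nonzero. So the $m$-th entry of $g_i$ is $\kappa_m/F_i(\zeta_m)$.

A linear relation among the nine vectors therefore gives polynomials $R_i$ of degree at most $2$ such that $\sum_iR_i/F_i$ vanishes at $\zeta_1,\dots,\zeta_9$. Over the denominator $F_1F_2F_3$, the numerator of this sum has degree at most $8$, so the sum is zero. Uniqueness of partial fractions gives $R_1=R_2=R_3=0$.
\end{proof}

\section{The module $K$}\label{secK}

For $K$ the lines of $\mathcal V$ are close to the wrong ruling. They can be converted because each lies on two of the quadrics, and its coefficients on these two have opposite signs.

\begin{theorem}\label{thmK}
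For all small $t\neq0$,
$$
K\succeq X^{k+v}\op\bigoplus_{j=1}^k\big(\phi_jX\op\iota\tilde\phi_jX\big).
$$
\end{theorem}

\begin{proof}
Since $c$ vanishes at the outer nodes, $K=C\op\iota\tilde C$, where $C$ is the module of the lines $H_{ji},V_{jj'}$ and $\tilde C$ is that of the lines $\tilde H_{ji},\tilde V_{jj'}$. We will show
\begin{equation}\label{Cdeg}
C\succeq \cO_{L_\infty}^{\,k+v}\op\bigoplus_j\phi_jX .
\end{equation}
The same argument applies to $\tilde C$. The theorem then follows from $\iota L_\infty=L_0$ and Lemma \ref{deg}(3).

\smallskip
{\it Step 1: one copy of $X$ from each quadric.}
Put $f_j=\sum_ie_{H_{ji}}$, and let $N\subset C$ be the submodule generated by all the $f_j$ and all the $e_V$. Thus $\dim N_0=k+v$.

Identify $\langle e_{H_{j1}},e_{H_{j2}},e_{H_{j3}}\rangle$ with $\BC^3$ and $\bigoplus_i\Pi_{H_{ji}}$ with $\Pi\ot\BC^3$, and put $S=\diag(s_{j1},s_{j2},s_{j3})$. If $a\circ\phi_j=b_1w+b_2x+b_3y+b_4z$, then for $e\in\BC^3$
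$$
ae=(b_1+b_2\tau)\ot e+(b_3+b_4\tau)\ot Se .
$$
The vectors $f_j,Sf_j,S^2f_j$ form a basis, so Lemma \ref{three} applies with $\Lambda=\langle f_j\rangle$. In addition,
$$
\sum_ia(\dot H_{ji})1_{H_{ji}}=1\ot(b_2f_j+b_4Sf_j)\in A^*f_j .
$$
It follows that $N_1=\bigoplus_V\Pi_V\op\bigoplus_jA^*f_j$ and $C/N\cong\bigoplus_j\phi_jX$. It remains to show that $N\succeq\cO_{L_\infty}^{\,k+v}$.

\smallskip
{\it Step 2: a filtration of $N_0$.}
For $e\in N_0$, the restriction of $\rho(e)$ to $H_{ji}$ does not depend on $i$. Call it $\rho_j(e)\in\BC(\tau)$. Let $\varepsilon_1,\dots,\varepsilon_k$ be the standard basis of $\BC(\tau)^k$. By \eqref{rho}, the map $(\rho_1,\dots,\rho_k)$ is given by
$$
f_j\longmapsto\varepsilon_j,\qquad e_{V_{jj'}}\longmapsto\frac{\varepsilon_j-\varepsilon_{j'}}{\tau-\xi_{jj'}} .
$$
It is injective because the $\xi_{jj'}$ are distinct. For $r\geq0$ define
$$
\theta_r(e)=\sum_j\ell_j(\tau)^{2r}\rho_j(e),\qquad
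N^{(r)}_0=\{e\in N_0\mid \theta_0(e)=\cdots=\theta_{r-1}(e)=0\}.
$$
Then $N_0^{(0)}=N_0$. The polynomials $\ell_j(\tau)^2$ are distinct, so the Vandermonde determinant shows that $N_0^{(k)}=0$. Note also that $\theta_0(e)$ is a {\it constant} for every $e\in N_0$.

\smallskip
{\it Step 3: the relations.}
We claim:
\begin{equation}\label{claim}
\begin{gathered}
\text{if } e_1,\dots,e_4\in N_0^{(r)} \text{ and } we_1+xe_2+ye_3+ze_4=0,\\
\text{then } e_3,e_4\in N_0^{(r+1)}.
\end{gathered}
\end{equation}
On $H_{ji}$ we have $w=1$, $x=\tau$ and $z=\tau y+t\ell_j(\tau)^2$. Applying $\rho$ to the relation and restricting to $H_{ji}$ gives
$$
\big[\rho_j(e_1)+\tau\rho_j(e_2)+t\ell_j(\tau)^2\rho_j(e_4)\big]+y|_{H_{ji}}\big[\rho_j(e_3)+\tau\rho_j(e_4)\big]=0 .
$$
The three polynomials $y|_{H_{ji}}=s_{ji}-t\beta_j\ell_j(\tau)$ are distinct, so both brackets vanish. Consequently, for all $m\geq0$,
$$
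\theta_m(e_3)=-\tau\theta_m(e_4),\qquad t\,\theta_{m+1}(e_4)=-\theta_m(e_1)-\tau\theta_m(e_2).
$$
If $r=0$, the first equation forces the constants $\theta_0(e_3)$ and $\theta_0(e_4)$ to vanish. If $r\geq1$, the second equation with $m=r-1$ gives $\theta_r(e_4)=0$, because $t\neq0$. The first then gives $\theta_r(e_3)=0$. This proves \eqref{claim}.

Let $N^{(r)}$ be the submodule generated by $N_0^{(r)}$. By \eqref{claim}, the projection
$$
A^*\ot N_0^{(r)}\longrightarrow \big(A^*/\langle w,x\rangle\big)\ot\big(N_0^{(r)}/N_0^{(r+1)}\big)
$$
factors through $N_1^{(r)}$. We obtain a homomorphism
$$
N^{(r)}/N^{(r+1)}\longrightarrow\cO_{L_\infty}\ot\big(N_0^{(r)}/N_0^{(r+1)}\big)
$$
that is bijective in degree $0$. Lemma \ref{deg}(1),(2) now give $N\succeq\cO_{L_\infty}^{\,k+v}$, and hence \eqref{Cdeg}.
\end{proof}

\section{The module $K'$}\label{secKp}

For $K'$ the lines close to the wrong ruling are those of $\mathcal H$. By the choice of the $F_V$, the coefficient $c'$ at a node of $H_{ji}$ vanishes unless the other line is $W_{ji}$ or one of $V_{j,j+1},\dots,V_{j,j+9}$. Let $B_j$ be the submodule of $K'$ belonging to the fifteen lines
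$$
H_{j1},H_{j2},H_{j3},\qquad V_{j,j+1},\dots,V_{j,j+9},\qquad W_{j1},W_{j2},W_{j3}.
$$
Let $\tilde B_j$ be the module defined in the same way with the two collections of forms exchanged. Let $I_0\subset I$ be the set of the $v-12k$ pairs that are not of the form $(j,j+m)$ with $1\le m\leq12$. No line is used twice, so
\begin{equation}\label{blocks}
K'\cong\bigoplus_j\big(B_j\op\iota\tilde B_j\big)\ \op\bigoplus_{(j,j')\in I_0}\big(\cO_{V_{jj'}}\op\cO_{\iota\tilde V_{jj'}}\big).
\end{equation}
(In $\iota\tilde B_j$ the line $V=V_{j,j+9+i}$ appears with the parametrization $\iota^2V=-V$. The sign is removed by multiplying $\Pi_V$ by $-1$.)

In the notation of \eqref{W}, put $\psi_{ji}(w,x,y,z)=(w,x-t\gamma^2y,y,z)$. This map carries $L'_{\tilde\xi}$ to $W_{ji}$, and it tends to the identity as $t\to0$.

\begin{theorem}\label{thmKp}
For all small $t\neq0$,
$$
B_j\succeq (\phi_jX^\tp)^3\op\bigoplus_{i=1}^3\psi_{ji}X^\tp\op E^3 ,
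$$
and the analogous statement holds for $\tilde B_j$.
\end{theorem}

\begin{proof}
We work with $B=\phi_j^{-1}B_j$. Translating the parameter of a line $V$ changes neither $\dot V$ nor $1_V$, so it does not change the isomorphism class of $B$. After such translations the lines of $B$ are
$$
H_i(\tau)=(1,\tau,s_{ji},s_{ji}\tau),\qquad V_m(\tau)=(1,\xi_{j,j+m},\tau,\xi_{j,j+m}\tau),\qquad W_i=\phi_j^{-1}W_{ji}.
$$
The line $W_i$ meets $H_i$ and is not contained in $Q$.

\smallskip
{\it Step 1: three copies of $X^\tp$ from the lines $V_m$.}
Identify the span of the $e_{V_m}$ with $\BC^9$ and $\bigoplus_m\Pi_{V_m}$ with $\Pi\ot\BC^9$. With $g_i$ and $D$ as in \eqref{gD}, and for $g\in\BC^9$,
\begin{align}
ag&=(a_1+a_3\tau)\ot g+(a_2+a_4\tau)\ot Dg,\notag\\
ae_{H_i}&=a|_{H_i}+(a_3w+a_4x)g_i+a(\dot W_i)1_{W_i}.\label{act}
\end{align}
The second formula holds because $a(\dot V_m)=a_3+a_4\xi_{j,j+m}$.

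Let $N^{[i]}$ be the submodule generated by $e_{H_i},g_i,e_{W_i}$. By Lemma \ref{basis}, the second version of Lemma \ref{three} applies with $\Lambda=\langle g_1,g_2,g_3\rangle$. Hence
$$
N^{[i]}_1=\Pi_{H_i}\op A^*g_i\op\Pi_{W_i}
$$
has dimension $8$, the sum of the $N^{[i]}$ is direct, and $B/\bigoplus_iN^{[i]}\cong (X^\tp)^3$.

Fix $i$ and drop it from the notation, writing $N=N^{[i]}$ and $s=s_{ji}$. Put $Y=\phi_j^{-1}\psi_{ji}X^\tp$. It remains to show that $N\succeq Y\op E$.

\smallskip
{\it Step 2: a homomorphism $N\to Y$.}
Let $W(\eta)$ be the point where $W$ meets $H$. Since $H^\perp=\langle y-sw,z-sx\rangle$, there are numbers $\mu_1,\mu_2$ with
\begin{equation}\label{mu}
(y-sw)|_W=\mu_1(\tau-\eta),\qquad (z-sx)|_W=\mu_2(\tau-\eta).
\end{equation}
The kernel of $A^*\ot N_0\to N_1$ has dimension $12-8=4$. By \eqref{act} it is spanned by the relations $W^\perp e_W=0$ and
\begin{equation}\label{rel}
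(y-sw)e_H-wg=\mu_11_W,\qquad (z-sx)e_H-xg=\mu_21_W,
\end{equation}
where $1_W$ is regarded as an element of $A^*e_W$.

The vector $u=(1,\tilde\xi)\in Y_0$ has annihilator $W^\perp$, so $au\mapsto a|_W$ identifies $Y_1$ with $\Pi_W$. Consider the linear map $Y_0\op Y_0\to Y_1\op Y_1$ given by
$$
(e',g')\longmapsto\big((y-sw)e'-wg',\ (z-sx)e'-xg'\big).
$$
At $t=0$ we have $Y=X^\tp$, and in coordinates the image of $(e',g')$ is
$$
\big((-se'_1-g'_1,\ e'_1),\ (-se'_2-g'_2,\ e'_2)\big).
$$
So the map is bijective at $t=0$, and hence for small $t$. We may therefore choose $e',g'\in Y_0$ satisfying \eqref{rel} in place of $e_H,g$. Then $e_H\mapsto e'$, $g\mapsto g'$, $e_W\mapsto u$ defines a homomorphism $N\to Y$. It is surjective in degree $1$.

\smallskip
{\it Step 3: surjectivity in degree $0$.}
Suppose not. Then $e'=\kappa u$ and $g'=\kappa'u$ for scalars $\kappa,\kappa'$. From \eqref{mu} and \eqref{rel} we get
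$$
\kappa'w|_W=\mu_1\big(\kappa(\tau-\eta)-1\big),\qquad \kappa'x|_W=\mu_2\big(\kappa(\tau-\eta)-1\big).
$$
If $\kappa'\neq0$, then $(\mu_2w-\mu_1x)|_W=0$. If $\kappa'=0$, then $\mu_1=\mu_2=0$, and the same conclusion holds. But $q=w(z-sx)-x(y-sw)$ restricts on $W$ to $(\tau-\eta)(\mu_2w-\mu_1x)|_W$. So $W\subset Q$, a contradiction.

\smallskip
{\it Step 4: the kernel.}
In degree $0$ the kernel of $N\to Y$ is spanned by a single vector $e=\sigma e_H+\sigma'g+\sigma''e_W$, and $(\sigma,\sigma')\neq(0,0)$ because $u\ne 0$. Suppose $ae=0$. Taking components in $\Pi_H$ and in $A^*g\cong A^*$ gives
$$
\sigma\,a|_H=0,\qquad \sigma(a_3w+a_4x)+\sigma'a=0 .
$$
If $\sigma'\neq0$, the second equation gives $a_3=a_4=0$, and then $a=0$. If $\sigma'=0$, it gives $a_3=a_4=0$, and the first equation gives $a_1+a_2\tau=0$, so again $a=0$. Thus $A^*e\cong A^*$. Projecting the degree $1$ part of the kernel onto $A^*e$ gives a homomorphism from the kernel onto $E$. By Lemma \ref{deg}(1),(2), $N\succeq Y\op E$.
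\end{proof}

\section{The border rank $3n$ algorithm for $\Mn$}\label{final}

\begin{proof}[Proof of Theorem \ref{main}]
Let $k,v$ and $n=2(3k+v)$ be as in \S\ref{config}. For each small $t\neq0$, the tensor $K\op K'^\tp$ has border rank at most $3n$ by Proposition \ref{cost}. The same bound holds for the degeneration of it provided by Theorem \ref{thmK}, the decomposition \eqref{blocks} and Theorem \ref{thmKp}.

Now let $t\to0$ in this degeneration. The maps $\phi_j,\psi_{ji}$ and their counterparts for the second collection of forms tend to the identity. The lines $V_{jj'}$ and $\iota\tilde V_{jj'}$ tend to the distinct lines $L'_{\xi_{jj'}}$ and $L'_{\tilde\xi_{jj'}}$. Since $\iota X\cong X$ and $\iota X^\tp\cong X^\tp$, we obtain $\ur(X^{3k+v}\op R^\tp)\leq 3n$, where
$$
R=(X^\tp)^{12k}\op E^{6k}\op\bigoplus_{(j,j')\in I_0}\Big(\cO_{L'_{\xi_{jj'}}}\op\cO_{L'_{\tilde\xi_{jj'}}}\Big).
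$$
By Lemma \ref{deg}(3), $R$ degenerates to $12k+3k+(v-12k)=3k+v$ copies of $X^\tp$. Therefore $\ur(X^n)\leq3n$, and Proposition \ref{low} gives equality.

For a given $k$, the number $n/2=3k+v$ takes every integer value from $15k$ to $k(k+2)$. For $k=13$ this gives $n=390$. For $k\geq14$ we have $15(k+1)\leq k(k+2)+1$, so these intervals cover all integers from $210$ on. Thus every even $n\geq420$ occurs.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For odd $n\geq421$, Theorem \ref{main} gives $\ur(X^{n-1}\op X)\leq 3(n-1)+4=3n+1$, and Proposition \ref{low} gives the reverse inequality.

As a module, $T_{BCLRS,m}=X^{m-1}\op\cO_{L_\infty}$. For odd $m\geq421$ its border rank is at most $3(m-1)+2$. For even $m\geq 422$, write it as $X^{m-2}\op T_{BCLRS,2}$. The bound $\ur(T_{BCLRS,2})\leq5$ of \cite{BCLR} then gives border rank at most $3(m-2)+5$. In both cases the bound is $3m-1$.

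For the lower bound we glue two copies, as in \cite{BCLR} and \cite[\S3]{LR}. By Lemma \ref{deg}(3), $T_{BCLRS,m}\op\iota T_{BCLRS,m}\succeq X^{2m-1}$. Hence $2\ur(T_{BCLRS,m})\geq 6m-3$, and so $\ur(T_{BCLRS,m})\geq3m-1$.
\end{proof}

\begin{remark}
Some restriction on even $n$ is necessary in Theorem \ref{main}, since $\ur(M_{\langle2,2,2\rangle})=7$ \cite{La}. Our threshold comes from a simple count: each quadric requires twelve lines of $\mathcal V$ in \S\ref{secKp}, while $k$ quadrics supply only $k(k-1)$ such lines. We do not claim that it is optimal, and we do not know the smallest $n$ with $\ur(\Mn)=3n$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{AS}
V.~B. Alekseev and A.~V. Smirnov, \emph{On the exact and approximate bilinear complexities of multiplication of $4\times2$ and $2\times2$ matrices}, Proc. Steklov Inst. Math. \textbf{282} (2013), suppl.~1, S123--S139.

\bibitem{BCLR}
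D.~Bini, M.~Capovani, F.~Romani, and G.~Lotti, \emph{$O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication}, Inform. Process. Lett. \textbf{8} (1979), no.~5, 234--235.

\bibitem{CHL}
A.~Conner, A.~Harper, and J.~M. Landsberg, \emph{New lower bounds for matrix multiplication and $\det_3$}, Forum Math. Pi \textbf{11} (2023), arXiv:1911.07981.

\bibitem{La}
J.~M. Landsberg, \emph{The border rank of the multiplication of $2\times2$ matrices is seven}, J. Amer. Math. Soc. \textbf{19} (2006), no.~2, 447--459.

\bibitem{LO}
J.~M. Landsberg and G.~Ottaviani, \emph{New lower bounds for the border rank of matrix multiplication}, Theory of Computing \textbf{11} (2015), no.~11, 285--298.

\bibitem{LR}
J.~M. Landsberg and N.~Ryder, \emph{On the geometry of border rank algorithms for $n\times2$ by $2\times2$ matrix multiplication}, arXiv:1509.08323.

\bibitem{Sch}
A.~Sch\"onhage, \emph{Partial and total matrix multiplication}, SIAM J. Comput. \textbf{10} (1981), no.~3, 434--455.

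\bibitem{Sm}
A.~V. Smirnov, \emph{A bilinear algorithm of length $22$ for approximate multiplication of $2\times7$ and $7\times2$ matrices}, Comput. Math. Math. Phys. \textbf{55} (2015), no.~4, 541--545.

\bibitem{St}
V.~Strassen, \emph{Rank and optimal computation of generic tensors}, Linear Algebra Appl. \textbf{52/53} (1983), 645--685.

\end{thebibliography}

\end{document}
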